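\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\IRP}{\mathrm{IRP}}
\DeclareMathOperator{\Leb}{Leb}

\title{Optimal inductive randomness predictors:\\ a factor of $\e$ at every significance level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how closely an inductive randomness predictor can follow a correct model of the nonconformity scores while remaining valid for all IID data. With $m$ calibration examples, the mean squared difference between the output p-value and the model's p-value is asymptotically $1/(6m)$ for the inductive conformal predictor, $1/(12m)$ for the best predictor valid under exchangeability, and $1/(6\e m)$ for the best inductive randomness predictor. For the mean absolute difference the gain is unbounded: the optimal order is $m^{-1/2}$ under exchangeability and $(m\ln m)^{-1/2}$ under randomness. The same gains hold at every fixed significance level. They are attained by explicit predictors whose p-values never exceed the conformal ones by more than $o(1)$. With only $L+1$ summaries, the optimal mean squared regret at a given level acquires as a factor the $L$ times iterated logarithm of $m$. The upper and lower bounds match, including their constants.
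\end{abstract}

\section{Introduction}

Conformal predictors only need the data to be exchangeable. Most of machine learning assumes more, namely randomness: the examples are independent and identically distributed (IID). How much is the stronger assumption worth? \citet{NVG} showed, within the algorithmic theory of randomness, that its value is limited. \citet{V26} made this quantitative: converting a randomness e-predictor into a conformal one costs, in a suitable average sense, at most a factor of $\e\approx2.72$.

\citet{V25} approached the question from the other side. He introduced inductive randomness predictors (IRPs) and proved that they include strict improvements of all inductive conformal predictors (ICPs). His IRPs gain a factor of $\e$ at the smallest conformal p-value $1/(m+1)$, where $m$ is the number of calibration examples. At a fixed significance level, however, the advantage of his separation IRPs disappears as $m$ grows, and he asks whether better IRPs exist or the negative results can be strengthened. He also compares binary and ternary IRPs with the ICP by simulation, in an idealized setting where the distribution of the nonconformity scores is modelled correctly.

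In this paper we find the asymptotically best IRPs in that setting. We measure the \emph{regret} of a valid predictor by its distance from the \emph{oracle}, which simply trusts the model. Criteria of this kind are standard. \citet{LW} use the symmetric difference from an oracle prediction set, and \citet{BV} show that conformalizing a correctly specified ridge regression moves the ends of its prediction intervals by asymptotically Gaussian amounts of order one over the square root of the sample size. We ask how much of this cost is forced by validity itself.

\begin{table}[ht]
\caption{Asymptotic regret as $m\to\infty$, for the prediction set at level $\epsilon$ and for the p-value. Here $\sigma^2=\epsilon(1-\epsilon)/(m+1)$.}
\label{tab:main}
\begin{center}
\begin{tabular}{lcccc}
 & \multicolumn{2}{c}{mean squared regret} & \multicolumn{2}{c}{mean absolute regret}\\
 & set & p-value & set & p-value\\
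\midrule
ICP & $\sigma^2$ & $\dfrac1{6m}$ & $\dfrac{2\sigma}{\sqrt{2\pi}}$ & $\sqrt{\dfrac{\pi}{32m}}$\\[3mm]
best conformal & $\dfrac{\sigma^2}{2}$ & $\dfrac1{12m}$ & $\dfrac{\sigma}{\sqrt{2\pi}}$ & $\sqrt{\dfrac{\pi}{128m}}$\\[3mm]
best IRP & $\dfrac{\sigma^2}{\e}$ & $\dfrac1{6\e m}$ & $\dfrac{\sigma}{\e\sqrt{\ln m}}$ & $\dfrac{\pi}{8\e\sqrt{m\ln m}}$
\end{tabular}
\end{center}
\end{table}

Table~\ref{tab:main} gives the answer. In mean square, the ICP needs $\e m$ calibration examples to do what an IRP does with $m$. This holds at all significance levels at once, and no IRP does better. In mean absolute value, IRPs have a better rate of convergence than any conformal predictor.

The choice of criterion matters. For the expected size of prediction sets, \citet{TBR} show that conformal prediction with the oracle score is optimal among methods valid under exchangeability. We claim no gain in expected size: our predictors are slightly conservative, and their gain is in concentration around the oracle. \citet{SPI} also use outside information about the scores to stabilize prediction sets, but they allow the coverage to deviate from its nominal level by a controlled amount. Our predictors keep the usual guarantee for every $m$ and every distribution.

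The lower bounds apply H\"older's inequality to a likelihood ratio. This device goes back to \citet{Bar} and \citet{CR} in unbiased estimation, and \citet{BL} use it to study superefficiency. The main work is in finding predictors that attain the bounds and are valid at all levels.

Section~\ref{sec:def} gives the definitions, and Sect.~\ref{sec:conf} treats conformal predictors. Section~\ref{sec:exp} introduces ``exponential IRPs'', whose optimality is the subject of Sect.~\ref{sec:opt}. In Sect.~\ref{sec:disc} we find the optimal regret for finite summary spaces of each size. In particular, Vovk's binary IRP turns out to be optimal in mean absolute value at the level for which it is tuned. Section~\ref{sec:concl} concludes, and the proofs are collected in Appendix~\ref{app}.

We write $x_+:=\max(x,0)$, and $\xi$ is a standard Gaussian variable with distribution function $\Phi$. The words ``increasing'' and ``decreasing'' are used in the wide sense. All asymptotic statements are for $m\to\infty$.

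\section{Inductive randomness predictors and their regret}
\label{sec:def}

We fix the proper training sequence. It provides a nonconformity score and a model for the distribution of that score. Each further example $(x,y)$ is summarized by its \emph{model p-value} $u\in[0,1]$, the probability under the model of a score at least as large. Thus small summaries are strange. In the simulations of \citet{V25} the residual $y-\hat y$ is modelled as $N(0,1)$, which gives $u=2\Phi(-|y-\hat y|)$.

Set $N:=m+1$. Let $u_1,\dots,u_m$ be the calibration summaries and $u_N$ the test summary. We identify an \emph{IRP} with its aggregating p-variable. This is a measurable function $P:[0,1]^N\to[0,1]$ that is symmetric in its first $m$ arguments and satisfies
\begin{equation}\label{eq:valid}
 Q^N(P\le\epsilon)\le\epsilon
\end{equation}
for all $\epsilon\in(0,1)$ and all probability measures $Q$ on $[0,1]$. We abbreviate $P(u_1,\dots,u_m,u)$ to $P(u)$. At level $\epsilon$, a potential label with summary $u$ is \emph{rejected} if $P(u)\le\epsilon$, and the other labels form the prediction set.

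An IRP is \emph{conformal} if \eqref{eq:valid} holds with any exchangeable probability measure in place of $Q^N$. This allows the nonconformity scores to be recomputed from the whole bag of $N$ summaries. The \emph{ICP} is the conformal predictor $\Pi:=G(u_N)$, where
\[
 G(t):=\frac{1+|\{i\le m\mid u_i\le t\}|}{N},
 \qquad
 F(t):=\frac{|\{i\le N\mid u_i\le t\}|}{N}.
\]
Notice that $F(t)$ is symmetric in all $N$ summaries and equals $G(t)$ when $u_N\le t$. The \emph{oracle} outputs $u$ itself. It is not an IRP, since it is not valid for all $Q$.

Validity is required for all $Q$, but regret is evaluated when the model is correct. Unless stated otherwise, $\PP$, $\E$, and the $L^r$ norms $\|\cdot\|_r$ refer to independent uniform summaries. At level $\epsilon$, set
\begin{align*}
 D^+_\epsilon&:=\Leb\{u\in[0,\epsilon]\mid P(u)>\epsilon\},\\
 D_\epsilon&:=D^+_\epsilon+\Leb\{u\in(\epsilon,1]\mid P(u)\le\epsilon\}.
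\end{align*}
These are functions of the calibration summaries. The first measures the labels that the oracle rejects and the predictor fails to reject. The second measures the symmetric difference between the two prediction sets. If the rejected summaries form the interval $[0,t]$, then $D_\epsilon^2=(t-\epsilon)^2$. This is the squared deviation of the training conditional error probability from $\epsilon$, and also twice the excess pinball loss of $t$ as a forecast of the $\epsilon$-quantile of $u_N$.

For the p-value itself and $r\ge1$, set
\[
 R_r^+:=\E\int_0^1(P(u)-u)_+^r\,du,
 \qquad
 R_r:=\E\int_0^1|P(u)-u|^r\,du.
\]
The one-sided regrets $D_\epsilon^+$ and $R_r^+$ never penalize a predictor for making its p-values smaller. We will check in Sect.~\ref{app:aux} that
\begin{equation}\label{eq:integral}
 R_r^+\ge\int_0^1\E(D_\epsilon^+)^r\,d\epsilon,
 \qquad
 R_r=\int_0^1\E D_\epsilon^r\,d\epsilon
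 \quad\text{if $P(u)$ is increasing}.
\end{equation}

Put $\sigma_\epsilon:=\sqrt{\epsilon(1-\epsilon)/N}$. Let us say that $C=C(m)$ is the \emph{optimal $r$-coefficient} for a class of predictors if:
\begin{itemize}
\item every sequence of predictors in the class (one for each $m$) satisfies
\begin{equation}\label{eq:lower}
 \E(D_\epsilon^+)^r\ge(1-o(1))\,C\sigma_\epsilon^r
 \quad\text{for each }\epsilon\in(0,1);
\end{equation}
\item some sequence of predictors in the class satisfies
\begin{equation}\label{eq:upper}
\begin{aligned}
 \E D_\epsilon^r&\le(1+o(1))\,C\sigma_\epsilon^r
 \quad\text{for each }\epsilon\in(0,1),\\
 R_r&\le(1+o(1))\,C\int_0^1\sigma_\epsilon^r\,d\epsilon.
\end{aligned}
\end{equation}
\end{itemize}
By \eqref{eq:integral} and Fatou's lemma, \eqref{eq:lower} implies $R_r^+\ge(1-o(1))C\int_0^1\sigma_\epsilon^r\,d\epsilon$. So $C$ describes the optimum of all four regrets, and one sequence of predictors attains them all. The integral equals $1/(6N)$ for $r=2$ and $\pi/(8\sqrt N)$ for $r=1$.

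\section{Conformal predictors}
\label{sec:conf}

The first two rows of Table~\ref{tab:main} come from the following baseline, proved in Sect.~\ref{app:conf}. Its statement about the ICP is just the central limit theorem for sample quantiles.

\begin{proposition}\label{prop:conf}
Let $r\ge1$. The optimal $r$-coefficient for conformal predictors is $\E\xi_+^r$, and it is attained by $\max(\Pi,u_N)$. The ICP has
\[
 \E(D_\epsilon^+)^r\sim\sigma_\epsilon^r\,\E\xi_+^r,\qquad
 \E D_\epsilon^r\sim\sigma_\epsilon^r\,\E|\xi|^r,\qquad
 R_r\sim\E|\xi|^r\int_0^1\sigma_\epsilon^r\,d\epsilon.
\]
\end{proposition}

In particular, the ICP is already optimal among conformal predictors for the one-sided regrets.

\begin{remark}\label{rem:dom}
Dominating the ICP cannot change these asymptotics. Suppose an IRP satisfies $P\le\Pi$. For $k=0,\dots,m$, the event $\{P\le k/N\}$ has probability at most $k/N$ and contains $\{\Pi\le k/N\}$, whose probability is exactly $k/N$. Hence $P>\Pi-1/N$ almost surely. To gain more, we must sometimes let $P$ exceed $\Pi$.
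\end{remark}

\section{Exponential inductive randomness predictors}
\label{sec:exp}

We begin with an informal explanation. Fix a level $t$, and suppose that the true probability of $u\le t$ is $t+\theta\sigma_t$. The oracle's probability of error is then too large by $\theta\sigma_t$, and $X:=(G(t)-t)/\sigma_t$ is approximately $N(\theta,1)$. We can repair the oracle by withdrawing its rejections on a set of probability $\sigma_t d(X)$. Exchangeability requires $d(x)\ge x$ for every $x$. Randomness only requires the mean of $d(X)$ to be at least $\theta$ for every $\theta$. For any $a>0$ the function
\[
 d(x)=\frac{1}{\e a}\exp(ax-a^2/2)
\]
meets the latter requirement, since its mean is $\e^{a\theta}/(\e a)\ge\theta$. For $a=1$ and $\theta=0$ its second moment is $1/\e$, whereas that of $x_+$ is $1/2$.

The formal definition has parameters $a>0$ and $0<\delta\le\eta<1/2$, with $\delta$ in the grid $T:=\{1/N,2/N,\dots,1\}$. Call $t\in T$ \emph{inner} if $\eta\le t\le1-\eta$ and \emph{outer} otherwise. For an inner $t$ define the \emph{margin}
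\[
 \mu_t(x):=c_t\sigma_t\exp\left(a\,\frac{x-t}{\sigma_t}-\frac{a^2}2\right),
\]
where $c_t$ is the smallest nonnegative number for which
\begin{equation}\label{eq:c}
 \max_{p\in[0,1]}\sum_{k=0}^N\binom Nk p^k(1-p)^{N-k}
 \max\left(t-\delta,\ \frac kN-\mu_t\Bigl(\frac kN\Bigr)\right)\le t.
\end{equation}
This number exists, because the left-hand side is continuous and decreasing in $c_t$ and eventually equals $t-\delta$.

For an outer $t$, a test summary $u$ is \emph{$t$-strange} if $G(u)\le t$. For an inner $t$, it is \emph{$t$-strange} if
\[
 G(u)\le t-\delta
 \qquad\text{or}\qquad
 \bigl(u\le t\ \text{ and }\ G(t)-G(u)\ge\mu_t(G(t))\bigr).
\]
So either the ICP rejects $u$ with $\delta$ to spare, or the oracle rejects it with enough calibration summaries lying between $u$ and $t$. The \emph{exponential IRP} outputs
\[
 P(u):=\min\{s\in T\mid u\text{ is $t$-strange for all }t\in T\cap[s,1]\}.
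\]
Every $u$ is $1$-strange, so the minimum exists. The constants $c_t$ do not depend on the data, and once they are tabulated a p-value takes $O(m)$ operations.

\begin{proposition}\label{prop:valid}
For all $m$ and all values of the parameters, the exponential IRP satisfies \eqref{eq:valid}. Moreover, $P(u)$ is increasing in $u$, and $P\le\Pi+\delta$ on every data sequence.
\end{proposition}

The last property limits the harm that a wrong model can do: the prediction set at level $\epsilon$ is always contained in the ICP's prediction set at level $\epsilon-\delta$.

For the asymptotic analysis we write $\ell:=\ln(N\delta^2)$ and assume that, for large $m$,
\begin{equation}\label{eq:param}
 \eta=\frac1{\ln N},\qquad
 \frac{\ln N}{\sqrt N}\le\delta\le\frac1{\ln^5N},\qquad
 a\ge a_0,\qquad \sqrt\ell-a\to\infty,
\end{equation}
where $a_0>0$ is a constant. The powers of $\ln N$ are chosen to keep the proofs short and are not meant for use at moderate $m$.

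\begin{proposition}\label{prop:regret}
Under \eqref{eq:param}, for each $r\ge1$ the exponential IRP satisfies \eqref{eq:upper} with
\begin{equation}\label{eq:C}
 C=(\e a)^{-r}\exp\bigl(r(r-1)a^2/2\bigr).
\end{equation}
This remains true if the calibration summaries are IID with a distribution function $H$ such that $\sup_{t\in[0,1]}|H(t)-t|\le N^{-1/2}\ln^{-2}N$.
\end{proposition}

The second sentence leaves room for a model estimated from a much longer proper training sequence. The two propositions are proved in Sects.~\ref{app:valid} and~\ref{app:regret}.

\section{Optimality of exponential IRPs}
\label{sec:opt}

For $r>1$, the expression \eqref{eq:C} is smallest at $a=(r-1)^{-1/2}$. No other IRP can improve on the resulting value.

\begin{theorem}\label{thm:r}
For $r>1$, the optimal $r$-coefficient for the class of all IRPs is
\[
 \left(\frac{r-1}{\e}\right)^{r/2}.
\]
It is attained by exponential IRPs, and it is strictly smaller than the conformal coefficient $\E\xi_+^r$. For $r=2$ we also have the non-asymptotic bound
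\begin{equation}\label{eq:finite}
 \E(D_\epsilon^+)^2\ge\frac{\sigma_\epsilon^2}{\e\,(1+\sigma_\epsilon/\epsilon)^2}
\end{equation}
for every IRP, whenever $\epsilon+\sigma_\epsilon\le1$.
\end{theorem}

The coefficient tends to $0$ as $r\downarrow1$, and at $r=1$ the rate of convergence changes. The new rate depends on how far we allow $P$ to exceed the conformal p-value.

\begin{theorem}\label{thm:1}
Let $\delta=\delta(m)\in T$ satisfy $\delta\ge N^{-1/2}\ln N$. The optimal $1$-coefficient for the class of IRPs satisfying $P\le\Pi+\delta$ is
\[
 \frac1{\e\sqrt{\ln(N\delta^2)}},
\]
and it is attained by exponential IRPs. In particular (for $\delta=1$), the optimal $1$-coefficient for the class of all IRPs is $1/(\e\sqrt{\ln m})$.
\end{theorem}

Both theorems are proved in Sect.~\ref{app:opt}. By Proposition~\ref{prop:conf} and Theorem~\ref{thm:1}, a conformal predictor needs asymptotically $(\e^2/2\pi)\,m\ln m$ calibration examples to match the mean absolute regret that an IRP achieves with $m$. Requiring $P\le\Pi+m^{-1/4}$ increases the IRP's regret only by a factor of $\sqrt2$. Requiring $P\le\Pi$ destroys the whole gain, by Remark~\ref{rem:dom}.

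\begin{remark}
The lower bounds in Proposition~\ref{prop:conf} and Theorems~\ref{thm:r} and~\ref{thm:1} also cover predictors that see the calibration and test examples themselves. It suffices to replace Lebesgue measure in the definitions and proofs by a distribution of examples under which $u$ is uniform. When the model is given in advance, so that all training examples serve for calibration, we are therefore comparing all randomness predictors with all conformal predictors.
\end{remark}

\section{Discrete IRPs}
\label{sec:disc}

The binary, ternary, and general discrete IRPs of \citet{V25} use finitely many summaries. Let us say that an IRP \emph{has $L+1$ summaries} if it depends on each argument only via its cell in a measurable partition of $[0,1]$ into $L+1$ cells. The partition may depend on $m$ and $\epsilon$, and its cells need not be intervals or non-empty.

For example, Vovk's \emph{binary IRP with threshold $\epsilon$} uses the cells $[0,\epsilon]$ and $(\epsilon,1]$. It outputs $1$ if $u>\epsilon$. If $u\le\epsilon$, it outputs
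\begin{equation}\label{eq:binary}
 \IRP^1(m,K)=\max_{p\in[0,1]}\sum_{k=0}^K\binom mk p^{k+1}(1-p)^{m-k},
\end{equation}
where $K$ is the number of calibration summaries in $[0,\epsilon]$.

Define the iterated logarithms by $\ln_0x:=x$ and $\ln_{j+1}x:=\ln(\ln_jx)$.

\begin{theorem}\label{thm:disc}
Fix $\epsilon\in(0,1)$, an integer $L\ge1$, and $r\ge1$. Over the IRPs with $L+1$ summaries, the infima of $\E(D_\epsilon^+)^r$ and of $\E D_\epsilon^r$ are both asymptotically equivalent to
\[
 \begin{cases}
 \bigl((\sqrt r-1)\,\sigma_\epsilon\sqrt{\ln_Lm}\bigr)^r&\text{if }r>1,\\[1mm]
 \sigma_\epsilon/(\e\sqrt{\ln m})&\text{if }r=1.
 \end{cases}
\]
For $r=1$ this value is attained by the binary IRP with threshold $\epsilon$.
\end{theorem}

See Sect.~\ref{app:disc} for the proof. In mean absolute value, two summaries suffice for optimality at a single level. The gain is visible even in the example of \citet[Sect.~3]{V25}, where $m=19$ and $\epsilon=5\%$. There \eqref{eq:binary} is at most $\epsilon$ exactly when $K\le1$, so the binary IRP has $\E D_\epsilon=0.05(1-2\cdot0.95^{19})\approx1.23\%$. By \eqref{eq:w} below, every conformal predictor has $\E D_\epsilon^+\ge\E(F(\epsilon)-\epsilon)_+=0.05\cdot0.95^{20}\approx1.79\%$.

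In mean square, no fixed number of summaries reaches even the ICP's rate $1/m$. The best binary IRP has regret of order $(\ln m)/m$, the best ternary one has $(\ln\ln m)/m$, and each further summary takes one more logarithm.

\section{Conclusion}
\label{sec:concl}

When the goal is to stay close to a correct model, randomness is worth more than exchangeability at every significance level, and the advantage persists as the calibration sequence grows. Relative to the ICP, it is exactly a factor of $\e$ in mean square and a factor of order $\sqrt{\ln m}$ in mean absolute value.

Our optimality results are asymptotic, and the optimal IRPs for a given moderate $m$ remain unknown. The gain is also local, as with superefficient estimators. When the model is noticeably wrong we only guarantee validity and the bound $P\le\Pi+\delta$. It would be interesting to find the optimal regret when the error of the model is of order $m^{-1/2}$, which is natural when the proper training and calibration sequences have comparable lengths.

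\appendix
\section{Proofs}
\label{app}

Inequalities in asymptotic arguments are claimed for all sufficiently large $m$. A quantity is \emph{negligible} if it is $O(N^{-k})$ for every $k$.

\subsection{Auxiliary facts}
\label{app:aux}

To check \eqref{eq:integral}, integrate over $u$ the identity
\[
 (P(u)-u)_+^r=\int_0^1r(\epsilon-u)^{r-1}1_{\{u\le\epsilon<P(u)\}}\,d\epsilon.
\]
Among the subsets of $[0,\epsilon]$ of measure $D$, the integral of $r(\epsilon-u)^{r-1}$ is smallest for $[\epsilon-D,\epsilon]$, where it equals $D^r$. This gives the inequality. If $P(u)$ is increasing, the rejected summaries form an initial interval of $[0,1]$. Then the inequality is an equality, the same calculation applies to $(u-P(u))_+^r$, and at most one of the two addends in $D_\epsilon$ is non-zero. This gives the formula for $R_r$.

\emph{Binomial estimates.} Given $t\in(0,1)$ and $p=t+\theta\sigma_t\in[0,1]$, we write $\PP_\theta$ and $\E_\theta$ when
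\[
 X=\frac{B/N-t}{\sigma_t},\qquad B\sim\mathrm{Bin}(N,p).
\]
The variable $X$ has mean $\theta$ and is stochastically increasing in $\theta$. Suppose $\min(t,1-t)\ge1/(2\ln N)$ and $|\theta|,|\lambda|\le\ln N$. Then the variance of $X$ is $p(1-p)/(t(1-t))=1+O(N^{-1/3})$. The cumulant generating function of a centred Bernoulli variable is $p(1-p)s^2/2+O(|s|^3)$. Substituting $s=\lambda/(N\sigma_t)$ gives, uniformly,
\begin{equation}\label{eq:mgf}
 \E_\theta\,\e^{\lambda X}=\exp\bigl(\lambda\theta+\lambda^2/2+o(1)\bigr).
\end{equation}
For $\lambda\ge0$, Markov's inequality then gives
\begin{equation}\label{eq:chernoff}
 \PP_\theta(X>\theta+\lambda)\le\exp\bigl(-\lambda^2/2+o(1)\bigr).
\end{equation}
For a fixed $t$ we also use the classical estimate \citep[Sect.~VII.6]{Fel}
\begin{equation}\label{eq:moderate}
 \PP_0(X>b)\sim1-\Phi(b)\sim\frac{\e^{-b^2/2}}{b\sqrt{2\pi}}
 \qquad\text{if }b\to\infty,\ b=o(N^{1/6}).
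\end{equation}
The relations \eqref{eq:mgf}--\eqref{eq:moderate} also hold when $B-1\sim\mathrm{Bin}(m,p)$, since the two versions of $B$ can be coupled so as to differ by at most $1$. Thus they apply to values of both $F$ and $G$.

\emph{The empirical process.} Put $V:=\sup_{t\in[0,1]}|G(t)-t|$. The empirical distribution function $F_m$ of $m$ uniform summaries satisfies $\PP(\sup_t|F_m(t)-t|>x)\le2\e^{-2mx^2}$ \citep{Mas}, and $|G-F_m|\le1/N$. Hence, for every $r\ge1$,
\begin{equation}\label{eq:V}
 \|V\|_r=O(N^{-1/2}),\qquad \PP(V>N^{-1/2}\ln N)\text{ is negligible}.
\end{equation}

\emph{Conformal validity given the bag.} Under any $Q^N$, the conditional probability of $\Pi\le x$ given the bag of all $N$ summaries is at most $x$, for all $x\ge0$. So if $g\ge0$ is a symmetric function of the $N$ summaries,
\begin{equation}\label{eq:bag}
 Q^N(\Pi\le g)\le\int g\,dQ^N.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:conf}}
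\label{app:conf}

Let $P$ be conformal, let $w\ge0$ be any function, and abbreviate $F(\epsilon)$ and $G(\epsilon)$ to $F$ and $G$. Given the bag, the event $u_N\le\epsilon$ has probability $F$, and the event $P\le\epsilon$ has probability at most $\epsilon$. Since $F=G$ when $u_N\le\epsilon$,
\begin{equation}\label{eq:w}
 \E\bigl(w(G)D_\epsilon^+\bigr)
 =\E\bigl(w(F)1_{\{u_N\le\epsilon<P\}}\bigr)
 \ge\E\bigl(w(F)(F-\epsilon)\bigr).
\end{equation}
Take $w(x):=(x-\epsilon)^{r-1}$ for $x>\epsilon$ and $w(x):=0$ otherwise. H\"older's inequality gives
\[
 \|D_\epsilon^+\|_r\,\|(G-\epsilon)_+\|_r^{r-1}\ge\|(F-\epsilon)_+\|_r^r.
\]
The last two norms are equivalent to $\sigma_\epsilon\|\xi_+\|_r$, by the central limit theorem and the uniform integrability provided by \eqref{eq:V}. This proves \eqref{eq:lower}.

The ICP rejects the interval $[0,u_{(j)})$, where $u_{(j)}$ is the $j$th smallest calibration summary and $j=\lfloor N\epsilon\rfloor$. So it has $D_\epsilon=|u_{(j)}-\epsilon|$ and $D_\epsilon^+=(\epsilon-u_{(j)})_+$. The conformal predictor $\max(\Pi,u_N)$ has $D_\epsilon=(\epsilon-u_{(j)})_+$. Now $(u_{(j)}-\epsilon)/\sigma_\epsilon$ converges in law to $\xi$, and both predictors have $D_\epsilon\le V$ for all $\epsilon$. The remaining claims follow from \eqref{eq:V}, \eqref{eq:integral}, and dominated convergence.

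\subsection{Proof of Proposition~\ref{prop:valid}}
\label{app:valid}

Since $P$ takes values in $T$, it suffices to check \eqref{eq:valid} at the levels $t\in T$. If $P\le t$, then $u_N$ is $t$-strange. For an outer $t$ this means $\Pi\le t$, which has probability at most $t$. For an inner $t$ it implies
\[
 \Pi\le g:=\max\bigl(t-\delta,\ F(t)-\mu_t(F(t))\bigr),
\]
because $G(t)=F(t)$ when $u_N\le t$. The function $g$ is symmetric and nonnegative, and $NF(t)\sim\mathrm{Bin}(N,Q([0,t]))$. By \eqref{eq:bag} and \eqref{eq:c}, the probability is again at most $t$.

For each $t$, the $t$-strange summaries form an initial interval, so $P(u)$ is increasing. Finally, $u_N$ is $t$-strange for all $t\in T$ with $t\ge\Pi+\delta$, and $\Pi+\delta$ is a multiple of $1/N$. Hence $P\le\Pi+\delta$.

\subsection{Proof of Proposition~\ref{prop:regret}}
\label{app:regret}

First we show that the constants $c_t$ are no larger than the informal argument suggests.

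\begin{lemma}\label{lem:c}
Under \eqref{eq:param}, $c_t\le(1+o(1))/(\e a)$ uniformly over the inner $t$.
\end{lemma}

\begin{proof}
Fix $\gamma\in(0,1)$ and set
\[
 c:=\frac{1+\gamma}{\e a},\qquad M:=\delta\sqrt N=\e^{\ell/2},
\]
\[
 d(x):=c\,\e^{ax-a^2/2},\qquad h(x):=\max(-M,\ x-d(x)).
\]
Since $\delta/\sigma_t\ge M$, condition \eqref{eq:c} holds with $c$ in place of $c_t$ as soon as $\E_\theta h(X)\le0$ for all $\theta$. Choose a constant $\theta_1>0$, depending only on $a_0$, so large that
\begin{equation}\label{eq:theta1}
 a\theta_1^2/(2\e)\ge\theta_1+a/2+1/a+2\qquad\text{for all }a\ge a_0.
\end{equation}

\emph{Case $\theta\le-2$.} We have $h(x)\le\max(-2,x)$, which is increasing in $x$. Therefore
\[
 \E_\theta h(X)\le\E_{-2}\max(-2,X)\le-2+\E_{-2}|X+2|\le-1+o(1).
\]

\emph{Case $-2\le\theta\le\theta_1$.} Define $b$ by $d(b)=M/2$. Then
\[
 b-a=\frac{\ell-a^2}{2a}-\frac{\ln(2c)}a\ge\sqrt\ell-a-O(1)\to\infty.
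\]
We have
\begin{align*}
 h(x)&\le x-d(x)+(d(x)-M/2)_++(-x-M/2)_+\\
 &\le x-d(x)+d(x)\e^{x-b}+\e^{-x-M/2}.
\end{align*}
By \eqref{eq:mgf}, $\E_\theta d(X)=(1+o(1))c\,\e^{a\theta}$ and
\[
 \E_\theta\bigl(d(X)\e^{X-b}\bigr)=c\,\e^{a\theta}\exp\bigl(\theta+a-b+1/2+o(1)\bigr)=o(c\,\e^{a\theta}).
\]
Also, $\E_\theta\,\e^{-X-M/2}=O(\e^{-M/2})$. This too is $o(c\,\e^{a\theta})$, because $c\,\e^{a\theta}\ge\e^{-3a-1}$, $a\le\sqrt{2\ln M}$, and $M\to\infty$. Using $\e^y\ge\e y$, we obtain
\begin{equation}\label{eq:middle}
 \E_\theta h(X)\le\theta-(1-o(1))c\,\e^{a\theta}\le\theta-\frac{\e^{a\theta}}{\e a}\le0.
\end{equation}

\emph{Case $\theta\ge\theta_1$.} The concave function $x-d(x)$ has slope less than $1$. It attains its maximum at the point $x^*$ where $ad(x^*)=1$, and $0<x^*\le a/2+1/a$. So $\bar h(x):=h(\max(x,x^*))$ is decreasing and satisfies
\[
 h(x)\le\bar h(x)\le h(x)+(x^*-x)_+\le h(x)+x^*+|x-\theta_1|.
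\]
By stochastic monotonicity and \eqref{eq:middle},
\[
 \E_\theta h(X)\le\E_{\theta_1}\bar h(X)\le\theta_1-\frac{\e^{a\theta_1}}{\e a}+\frac a2+\frac1a+2.
\]
This is at most $0$ by \eqref{eq:theta1} and $\e^y\ge y^2/2$ for $y\ge0$. As $\gamma$ was arbitrary, the lemma follows.
\end{proof}

We prove the proposition in its general form. Put $\tau:=N^{-1/2}\ln^{-2}N$, and let $\PP$ and $\E$ now refer to summaries drawn from $H$. We can write $G(t)=\tilde G(H(t))$, where $\tilde G$ is built from uniform summaries. In particular, \eqref{eq:V} remains true.

\emph{Step 1: a typical event.} Let $\mathcal G$ be the event that $V\le N^{-1/2}\ln N$ and
\begin{equation}\label{eq:osc}
 |G(t)-G(s)-(t-s)|\le\sqrt{\frac{t-s}N}\,\ln N+3\tau
 \quad\text{for all }0\le s\le t\le1.
\end{equation}
Let us check that its complement has negligible probability. Bernstein's inequality says that a $\mathrm{Bin}(m,p)$ variable deviates from its mean by more than $\sqrt{2mpx}+x$ with probability at most $2\e^{-x}$. Apply it with $x=\frac12\ln^2N$ to the at most $N^2$ intervals with ends in $T\cup\{0\}$, and approximate an arbitrary interval by these from inside and outside. This gives \eqref{eq:osc} for $\tilde G$ with $N^{-1}\ln^2N$ in place of $3\tau$. Passing from $\tilde G$ to $G$ adds at most $2\tau+\sqrt{2\tau/N}\ln N$, and the total is below $3\tau$.

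On $\mathcal G$ we have $V\le\delta$. Since $\sqrt{y/N}\ln N\le N^{-1/4}y+\tau$ for all $y\ge0$, we also have
\begin{equation}\label{eq:ranks}
 G(t)-G(s)\ge(1-N^{-1/4})(t-s)-4\tau\qquad(s\le t).
\end{equation}

\emph{Step 2: nearby levels have nearly equal margins.} Write $X_t:=(G(t)-t)/\sigma_t$ and
\[
 \Lambda_\epsilon:=\frac{\sigma_\epsilon}{\e a}\exp(aX_\epsilon-a^2/2)\,1_{\{\eta/2\le\epsilon\le1-\eta/2\}}.
\]
Suppose $t$ is inner and $|t-\epsilon|\le2\delta$. Then $\epsilon\in[\eta/2,1-\eta/2]$, $\sigma_\epsilon/\sigma_t=1+O(\ln^{-4}N)$, and $1/\sigma_t=O(\sqrt{N\ln N})$. On $\mathcal G$ we have $|X_\epsilon|=O(\ln^{3/2}N)$ and, by \eqref{eq:osc},
\[
 |X_t-X_\epsilon|\le\frac{\sqrt{2\delta/N}\ln N+3\tau}{\sigma_t}+|X_\epsilon|\left|\frac{\sigma_\epsilon}{\sigma_t}-1\right|=O\left(\frac1{\ln N}\right).
\]
As $a\le\sqrt{\ln N}$, Lemma~\ref{lem:c} provides a deterministic sequence $\kappa=\kappa(m)\to1$ such that, on $\mathcal G$ and for all such $t$ and $\epsilon$,
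\begin{equation}\label{eq:margin}
 \mu_t(G(t))\le(1-N^{-1/4})\,\kappa\Lambda_\epsilon.
\end{equation}

\emph{Step 3: a bound on the regret.} Put $J:=[2\eta,1-2\eta]$. We claim that on $\mathcal G$, for all $\epsilon\in(0,1)$,
\begin{equation}\label{eq:W}
 D_\epsilon\le W_\epsilon:=\kappa\Lambda_\epsilon+V1_{\{\epsilon\notin J\}}+6\tau.
\end{equation}
Let $\epsilon':=\lfloor N\epsilon\rfloor/N$. First suppose that $u$ is rejected at level $\epsilon$. Then $\epsilon'\in T$ and $u$ is $\epsilon'$-strange. If $\epsilon'$ is inner, this implies $u\le\epsilon'$, because $u\le G(u)+\delta$. If $\epsilon'$ is outer, then $\epsilon\notin J$ and $u\le\epsilon'+V$. In both cases $u\le\epsilon+W_\epsilon$.

Next suppose that $0\le u\le\epsilon-W_\epsilon$, so that $\epsilon'\in T$ and $u\le\epsilon'$. To see that $u$ is rejected, we check that it is $t$-strange for each $t\in T$ with $t\ge\epsilon'$.
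\begin{itemize}
\item Let $t$ be outer. If $\epsilon\notin J$, then $G(u)\le u+V\le\epsilon-6\tau\le t$. If $\epsilon\in J$, then $t>1-\eta$, and so $G(u)\le\epsilon+\delta\le t$.
\item Let $t$ be inner and $t>\epsilon+2\delta$. Then $G(u)\le\epsilon+\delta<t-\delta$.
\item Let $t$ be inner and $t\le\epsilon+2\delta$. Then $t-u\ge W_\epsilon-1/N\ge\kappa\Lambda_\epsilon+5\tau$. By \eqref{eq:ranks} and \eqref{eq:margin}, $G(t)-G(u)\ge\mu_t(G(t))$.
\end{itemize}
So the rejected summaries form an initial interval whose length is within $W_\epsilon$ of $\epsilon$. This proves \eqref{eq:W}.

\emph{Step 4: moments.} For $\epsilon\in[\eta/2,1-\eta/2]$, apply \eqref{eq:mgf} with $\lambda=ra$ and $\theta=(H(\epsilon)-\epsilon)/\sigma_\epsilon=O(\ln^{-3/2}N)$. Since $\lambda\theta\to0$, we get $\E\Lambda_\epsilon^r=(1+o(1))C\sigma_\epsilon^r$ uniformly, with $C$ as in \eqref{eq:C}.

Apply Minkowski's inequality to \eqref{eq:W}, first in $L^r(\PP)$ for a fixed $\epsilon$ and then in $L^r(\PP\times\Leb)$. In both cases the last two addends have norm $O(\eta^{1/r}N^{-1/2})$ by \eqref{eq:V}. This is $o(C^{1/r}N^{-1/2})$. Indeed, for $r>1$ we have $C\ge((r-1)/\e)^{r/2}$, and for $r=1$ we have $C\ge1/(\e\sqrt{\ln N})$. The contribution of the complement of $\mathcal G$ is negligible since $D_\epsilon\le1$. Together with \eqref{eq:integral}, this proves \eqref{eq:upper}.

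\subsection{Proof of Theorems~\ref{thm:r} and~\ref{thm:1}}
\label{app:opt}

The upper bounds follow from Propositions~\ref{prop:valid} and~\ref{prop:regret}. For Theorem~\ref{thm:r} take $a:=(r-1)^{-1/2}$ and any $\delta\in T$ allowed by \eqref{eq:param}. For Theorem~\ref{thm:1}, first replace $\delta$ by the largest element of $T$ not exceeding $\min(\delta,\ln^{-5}N)$, which multiplies $\ell$ by $1+o(1)$. Then take $a:=\ell^{1/2}-\ell^{1/4}$.

For the lower bounds fix $\epsilon$, and write $\sigma:=\sigma_\epsilon$ and $X:=(G(\epsilon)-\epsilon)/\sigma$. For $\theta>0$ and $p:=\epsilon+\theta\sigma\le1$, let $Q$ have density $p/\epsilon$ on $[0,\epsilon]$ and $(1-p)/(1-\epsilon)$ on $(\epsilon,1]$. The density of $Q^m$ is
\[
 Z:=\left(\frac p\epsilon\right)^K\left(\frac{1-p}{1-\epsilon}\right)^{m-K},\qquad K:=NG(\epsilon)-1.
\]
Validity under $Q$ gives
\[
 \epsilon\ge Q^N(P\le\epsilon,\ u_N\le\epsilon)=\frac p\epsilon\,\E\bigl(Z(\epsilon-D_\epsilon^+)\bigr).
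\]
Since $\E Z=1$, this can be rewritten as
\begin{equation}\label{eq:key}
 \E(ZD_\epsilon^+)\ge\frac{\theta\sigma}{1+\theta\sigma/\epsilon}.
\end{equation}

Suppose $\theta=O(\sqrt{\ln N})$. We have $Z=\e^{\theta'X}/\E\,\e^{\theta'X}$, where
\[
 \theta':=N\sigma\ln\frac{p(1-\epsilon)}{\epsilon(1-p)}=\theta\,(1+O(\theta\sigma)).
\]
So \eqref{eq:mgf} gives, for each fixed $s>1$,
\begin{equation}\label{eq:Z}
 Z=\exp\left(\theta'X-\frac{\theta^2}2+o(1)\right),\qquad
 \|Z\|_{s/(s-1)}=\exp\left(\frac{\theta^2}{2(s-1)}+o(1)\right),
\end{equation}
with $o(1)$ terms that are deterministic and uniform in $\theta$.

\emph{Theorem~\ref{thm:r}.} Take $\theta:=\sqrt{r-1}$ and $s:=r$. H\"older's inequality, \eqref{eq:key}, and \eqref{eq:Z} give $\|D_\epsilon^+\|_r\ge(1-o(1))\sigma\sqrt{(r-1)/\e}$, which is \eqref{eq:lower}. For \eqref{eq:finite}, take $\theta:=1$ in \eqref{eq:key} and use $\E Z^2=(1+1/N)^m\le\e$. The comparison with conformal predictors follows from
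\[
 \theta=\E\bigl(\xi\,\e^{\theta\xi-\theta^2/2}\bigr)<\E\bigl(\xi_+\e^{\theta\xi-\theta^2/2}\bigr)\le\|\xi_+\|_r\,\e^{1/2}
 \qquad\text{for }\theta=\sqrt{r-1}.
\]

\emph{Theorem~\ref{thm:1}.} Here $\delta$ is as in the statement and $\ell=\ln(N\delta^2)\to\infty$. If $P\le\Pi+\delta$, every $u\le\epsilon-\delta-V$ is rejected, and so $D_\epsilon^+\le\delta+V$. Set $b:=\ell^{1/2}+\ell^{1/4}$ and $\theta:=1/b$. By \eqref{eq:Z}, $Z\le\e^{1+o(1)}$ when $X\le b$. Therefore \eqref{eq:key} gives
\[
 (1-o(1))\frac\sigma b\le\e^{1+o(1)}\E D_\epsilon^++2\delta\,\E\bigl(Z1_{\{X>b\}}\bigr)+\E\bigl(Z1_{\{V>\delta\}}\bigr).
\]
The last term is negligible by the Cauchy--Schwarz inequality, \eqref{eq:Z}, and \eqref{eq:V}. The middle term is $2\delta\,Q^m(X>b)$, which by \eqref{eq:chernoff} is
\[
 O\bigl(\delta\,\e^{-(b-\theta)^2/2}\bigr)=O\bigl(\delta\,\e^{-b^2/2}\bigr)=O\bigl(N^{-1/2}\exp(-\ell^{3/4})\bigr)=o(\sigma/b).
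\]
Hence $\E D_\epsilon^+\ge(1-o(1))\sigma/(\e\sqrt\ell)$.

\subsection{Proof of Theorem~\ref{thm:disc}}
\label{app:disc}

We keep the notation $\sigma$ and $Z$, and we use the binomial estimates with $t=\epsilon$. For $r>1$ put $\beta:=\sqrt r-1$.

\medskip\noindent\emph{Lower bound for $r>1$.}
Write $d:=D_\epsilon^+/\sigma$. Suppose that $\|d\|_r\le\beta_0\sqrt{\ln_LN}$ along a subsequence, where $0<\beta_0<\beta$. Fix $\beta_1\in(\beta_0,\beta)$ and $q\in(\beta_1^2/\beta^2,1)$.

Let $\sigma x_0\le\dots\le\sigma x_L$ be the measures of the intersections of the cells with $[0,\epsilon]$, and set $y_j:=x_0+\dots+x_j$. Then $y_L=\epsilon/\sigma$. The variable $d$ is the sum of the $x_j$ over the cells that are not rejected. Hence $d>y_j$ implies $d\ge x_{j+1}$.

Let $\rho$ be the probability that all $u\in[0,1]$ are rejected. Validity under the uniform distribution gives $\epsilon\ge\epsilon-\sigma\E d+\rho(1-\epsilon)$, so $\rho\to0$. Outside that event $d\ge x_0$. Thus $(1-\rho)y_0\le\E d$, and the inequality
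\begin{equation}\label{eq:ind}
 y_j\le\beta_1\sqrt{\ln_{L-j}N}
\end{equation}
holds for $j=0$. We will show that \eqref{eq:ind} for a given $j<L$ implies
\begin{equation}\label{eq:step}
 y_{j+1}^2\le(\ln_{L-j-1}N)^q.
\end{equation}
Since $q<1$, \eqref{eq:step} in turn implies \eqref{eq:ind} for $j+1$. By induction we get $y_L^2\le N^q$, which contradicts $y_L^2=N\epsilon/(1-\epsilon)$.

To prove \eqref{eq:step} we may assume $x_{j+1}>0$. Let $y$ be the right-hand side of \eqref{eq:ind}, so that $\|d\|_r\le y$, and take $\theta:=y+1$. By \eqref{eq:key}, $\E(Zd)\ge y+1-o(1)$, and therefore $\E(Zd\,1_{\{d>y\}})\ge1/2$. Set $s:=\sqrt r$. On the event $d>y$ we have $d\ge x_{j+1}$, and so $d^s\le d^rx_{j+1}^{s-r}$. H\"older's inequality and \eqref{eq:Z} give
\[
 \frac12\le\|d\,1_{\{d>y\}}\|_s\,\|Z\|_{s/(s-1)}\le y^s\,x_{j+1}^{-\beta}\exp\left(\frac{(y+1)^2}{2\beta}+o(1)\right).
\]
Taking logarithms, $\ln x_{j+1}^2\le(1+o(1))y^2/\beta^2$. As $y_{j+1}\le(L+1)x_{j+1}$, this implies \eqref{eq:step}.

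\medskip\noindent\emph{Upper bound for $r>1$.}
Fix $\gamma\in(0,1)$ and now set
\[
 b:=(1-\gamma)\sqrt{\ln_LN},\qquad y_0:=(\beta+2\gamma)\sqrt{\ln_LN},\qquad y_L:=\epsilon/\sigma,
\]
and $y_j:=3\sqrt{r\ln_{L-j}N}$ for $0<j<L$. Then $y_0<\dots<y_L$, and each $y_j$ is of exact order $\sqrt{\ln_{L-j}N}$. The thresholds $t_j:=\epsilon-\sigma y_j$, $j=0,\dots,L-1$, split $[0,1]$ into $L+1$ cells. Define
\[
 g(x):=\begin{cases}x&\text{if }x\le\epsilon+b\sigma,\\ \epsilon-\sigma y_1/2&\text{otherwise}.\end{cases}
\]
Let $P(u):=\epsilon$ if there is $j<L$ with $u\le t_j$ and $G(t_j)\le g(G(t_0))$, and let $P(u):=1$ otherwise. This depends on the summaries only via their cells.

Validity only needs checking at level $\epsilon$. If $P=\epsilon$, then $\Pi\le g(F(t_0))$. Write $Q([0,t_0])=\epsilon+\theta\sigma$ and $X:=(F(t_0)-\epsilon)/\sigma$. By \eqref{eq:bag},
\[
 Q^N(P\le\epsilon)\le\epsilon+\sigma\,\E_\theta\left(X1_{\{X\le b\}}-\frac{y_1}2\,1_{\{X>b\}}\right).
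\]
For $\theta\le0$ the last expectation is at most $\E_\theta X=\theta\le0$. For $\theta>0$ it is at most $b-(y_1/2)\PP_0(X>b)$. This is negative by \eqref{eq:moderate}, because $y_1\e^{-b^2/2}$ grows as a positive power of $\ln_{L-1}N$ while $b^2\le\ln(\ln_{L-1}N)$. So $P$ is an IRP.

For this IRP $D_\epsilon=\sigma y_j$, where $j$ is the smallest index with $G(t_j)\le g(G(t_0))$, and $j=L$ if there is none. The case $j=1$ requires $G(t_0)>\epsilon+b\sigma$. The case $j=i+1\ge2$ requires $G(t_i)>\epsilon-\sigma y_1/2\ge\epsilon-\sigma y_i/2$. Applying \eqref{eq:chernoff} with $\theta=-y_0$ and $\theta=-y_i$, we obtain
\[
 \frac{\E D_\epsilon^r}{\sigma^r}\le y_0^r+2y_1^r\,\e^{-(b+y_0)^2/2}+2\sum_{i=1}^{L-1}y_{i+1}^r\,\e^{-y_i^2/8}.
\]
Here $(b+y_0)^2/2=\frac12(\sqrt r+\gamma)^2\ln_LN$ and $y_i^2/8=\frac98r\ln_{L-i}N$. Both coefficients exceed $r/2$, so all terms but the first tend to $0$. It remains to let $\gamma\downarrow0$.

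\medskip\noindent\emph{The case $r=1$.}
The lower bound is contained in Theorem~\ref{thm:1}. For the upper bound consider the binary IRP with threshold $\epsilon$. Fix $\gamma>0$ and define $b$ by
\[
 1-\Phi(b)=\frac{(1+\gamma)\sigma}{\e\,\epsilon\sqrt{\ln N}},
\]
so that $b\sim\sqrt{\ln N}$. Let $X:=(G(\epsilon)-\epsilon)/\sigma$, and let $\psi(\theta)$ be the probability of $X>b$ when $K\sim\mathrm{Bin}(m,p)$ and $p=\epsilon+\theta\sigma$. The function $\psi$ is increasing, and $\psi(0)\sim1-\Phi(b)$ by \eqref{eq:moderate}.

When $X\le b$, the p-value \eqref{eq:binary} is at most $\max_pp(1-\psi(\theta))$. Let us check that $p(1-\psi(\theta))\le\epsilon$ for all $p$. This is clear for $\theta\le0$. For $\theta\ge2b$ it holds because $1-\psi(2b)\to0$ by Chebyshev's inequality. For the remaining $\theta$ it suffices to show that $\psi(\theta)\ge\theta\sigma/\epsilon$. If $0<\theta\le b^{-1/2}$, then \eqref{eq:Z} gives
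\[
 \psi(\theta)=\E\bigl(Z1_{\{X>b\}}\bigr)\ge\psi(0)\,\e^{\theta b+o(1)}\ge(1-o(1))\,\e\theta b\,\psi(0)\ge\theta\sigma/\epsilon.
\]
If $b^{-1/2}\le\theta\le2b$, then $\psi(\theta)\ge\psi(b^{-1/2})\ge\psi(0)\,\e^{\sqrt b+o(1)}\ge2b\sigma/\epsilon$.

Hence $D_\epsilon=0$ when $X\le b$, and $D_\epsilon\le\epsilon$ always. Therefore
\[
 \E D_\epsilon\le\epsilon\,\psi(0)=\frac{(1+\gamma+o(1))\,\sigma}{\e\sqrt{\ln N}},
\]
and letting $\gamma\downarrow0$ completes the proof.

\end{document}
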